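# Robust Approximate Linear Programming and the Shannon Capacity of Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate linear programming requires only that the basis functions approximate the optimal cost-to-go function. De Farias and Van Roy asked whether such a guarantee is possible when costs and transition probabilities are known only to lie in given sets. We show that it is, and we determine its price. A sequence of ordinary approximate linear programs, built on products of the basis functions, recovers their Lyapunov error bound for the worst-case problem. Products of two functions suffice for relative uncertainty of order $\sqrt{1-\alpha}$, where $\alpha$ is the discount factor. For an uncertainty set $U$ of any shape, the number of constraint-generation steps needed for accuracy $\eta$ is $(1/2\eta)^{(\mathrm{Cap}(U)+o(1))/(1-\alpha)}$, where $\mathrm{Cap}(U)$ is the Shannon capacity of $U$ regarded as a communication channel.

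## 1 Introduction

Large stochastic control problems are commonly treated by approximating the optimal cost-to-go function $J^*$ with a linear combination of basis functions $\phi_1,\dots,\phi_K$. Most guarantees for such methods require the basis to represent a whole family of functions, such as all iterates of value iteration. The linear program of Schweitzer and Seidmann [20] is an exception. De Farias and Van Roy [4] bounded its error in terms of the best approximation to $J^*$ alone.

That bound presumes an exact model, and [4] closes by asking for a linear program with meaningful guarantees when the parameters are known only up to a range. The difficulty is structural. The controller minimizes cost, an adversary that we call *nature* maximizes it, and the Bellman inequalities cease to be convex.

We find that the difficulty is measured by the amount of information that nature can write into the state trajectory. Let $\tau=1/(1-\alpha)$ denote the horizon. Our contributions are the following.

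- We give an algorithm that solves only ordinary approximate LPs. It satisfies the error bound of [4, Theorem 4.2], with the same constant, under a robust version of the Lyapunov condition and up to a term that vanishes as more LPs are solved. We also bound the worst-case cost of the resulting policies.

- The algorithm uses products of $m$ basis functions. If each transition probability is known within a factor $1\pm\delta$, then $m=O(1+\delta^2\tau)$ suffices. For arbitrary uncertainty sets, $m=O(1+\mathrm{Cap}\cdot\tau)$ suffices up to a logarithmic factor.

- We identify the exact exponential rate, as $\alpha\to1$, of the number of constraints that any algorithm must generate. For every uncertainty set the rate is given by its Shannon capacity. Our linear programs therefore have the right size up to logarithmic factors in the exponent. For ranges, $\delta=\tau^{-1/2}$ marks the limit of polynomial complexity, up to a logarithmic factor.

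Robust dynamic programming was developed by Iyengar [11] and by Nilim and El Ghaoui [16]. Grand-Clément and Petrik [9] convexify a regularized version through an exponential change of variables, and Zhong and Ye [23] study linear programming representations. Both works treat the state space explicitly. Delgado et al. [6] use basis functions, but solve a nonconvex program. The projected fixed-point method of Tamar et al. [21] evaluates a policy under a condition that, for ranges, amounts to $\delta<(1-\alpha)/\alpha$. Related conditions appear in [24]. Mandal et al. [15] allow every discount factor, but their bound requires approximate closure of the function class under Bellman updates.

On the negative side, planning from a simulator can take exponentially many queries even without uncertainty [22]. Those bounds disappear once violated constraints can be located, which is the setting of ours. We know of no published bound of the type in [4] for a linear programming method in robust control, nor of an earlier link between its complexity and channel capacity.

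Section 2 formulates the problem and Section 3 presents the algorithm. Section 4 contains the error bounds, and Section 5 determines the degree they require. Section 6 proves the capacity theorem. Proofs omitted from the text are in the appendix.

## 2 Robust Stochastic Control and Linear Programming

The state space $\mathcal S$ and the action sets $\mathcal A_x$ are finite. Each pair $(x,a)$ has a nonempty compact set $\mathcal U(x,a)$ of pairs $(g,p)$, where $g$ is a cost and $p$ is a distribution of the next state. Nature selects an element at every visit. Define

$$(T_uJ)(x)=\max_{(g,p)\in\mathcal U(x,u(x))}(g+\alpha p'J),\qquad TJ=\min_uT_uJ .$$

These operators are monotone contractions. The fixed point $J_u$ of $T_u$ is the worst-case discounted cost of policy $u$, and the fixed point of $T$ is $J^*=\min_uJ_u$ [11, 16]. In particular, $J\le TJ$ implies $J\le J^*$. A policy is *greedy* for $J$ if $T_uJ=TJ$.

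A *model* $Q$ selects one element of each $\mathcal U(x,a)$. It defines an ordinary control problem with Bellman operator $T_Q\le T$ and transition matrices $Q_u$. We say that $Q$ is a *response* to $J$ if each selected pair maximizes $g+\alpha p'J$. In that case $T_QJ=TJ$.

Fix a probability distribution $c$ of state-relevance weights. The *approximate LP* for a model $Q$ and a linear space $\mathcal L$ of functions is

$$\max\ c'J\qquad\text{s.t.}\quad J\le T_QJ,\quad J\in\mathcal L. \tag{1}$$

It has one variable per basis function and one linear constraint per state-action pair. Every feasible point is a lower bound on $J^*$. Following [4], we assume in Sections 3–5 that (1) can be solved. Section 6 accounts for the work of finding its constraints.

We write $\Phi$ for the matrix with columns $\phi_1,\dots,\phi_K$ and $e$ for the constant function 1. We use the norms $\|J\|_{1,c}=\sum_xc(x)|J(x)|$ and $\|J\|_{\infty,1/V}=\max_x|J(x)|/V(x)$.

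## 3 The Importance of Products of Basis Functions

In the spirit of Hoffman and Karp [10], one might alternate between solving (1) and letting nature respond. With a fixed basis, this can fail even when $J^*$ lies in the span.

Take states $0,\frac12,1$, a single action, uniform $c$, and basis functions $e$ and $\phi(x)=x$. States $0$ and $1$ are absorbing, with cost $(1-\alpha)x$. State $\frac12$ has cost $\frac12-\frac\alpha2(1+\delta)$. It moves to $1$ with a probability in $[\frac{1-\delta}2,\frac{1+\delta}2]$, and otherwise to $0$. Then $J^*=\phi$.

Nature responds to any decreasing function with the probability $\frac{1-\delta}2$. For this model and $J=t\phi+be$, program (1) reads

$$\max\ \tfrac t2+b\qquad\text{s.t.}\quad b\le0,\quad t+b\le1,\quad 2b\le(1-t)-\alpha\delta\tau(1+t).$$

If $\alpha\delta\tau>1$, its unique solution is $b=0$ and $t=(1-\alpha\delta\tau)/(1+\alpha\delta\tau)<0$. This function is again decreasing, so the iteration stalls.

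We will see that a power of the current error always supplies an improving direction. The power needed is determined by a Lyapunov condition. For an integer $m\ge2$, let $m'=m/(m-1)$ and

$$(H_mV)(x)=\max_{a\in\mathcal A_x}\ \sup_{p,q}\ \sum_yq(y)\left(\frac{p(y)}{q(y)}\right)^{m'}V(y),$$

where $p$ and $q$ range over the distributions occurring in $\mathcal U(x,a)$. Terms with $p(y)=0$ vanish, and terms with $p(y)>0=q(y)$ are infinite. Without uncertainty, $H_m$ is the operator $H$ of [4].

**Definition 3.1.** *A function $V>0$ is a Lyapunov function of order $m$ if*

$$\beta:=\max_x\frac{\alpha(H_mV)(x)}{V(x)}<1 .$$

Taking $p=q$ shows that $\alpha q'V\le\beta V(x)$ for every distribution $q$ available at $x$. At a minimizer of $V$, this gives $\beta\ge\alpha$.

Let $V$ be such a function in the span of $\Phi$. Choose $G>0$ so that every cost available at $x$ satisfies $|g|\le(1-\beta)GV(x)$. The *robust approximate LP algorithm* starts from $J_0=-GV$ and repeats the following steps for $i=0,1,\dots$

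1. Let $Q_i$ be a response to $J_i$.
2. Let $\mathcal L_i$ be spanned by the functions $f_1f_2\cdots f_m/V^{m-1}$ with $f_1,\dots,f_m\in\{\phi_1,\dots,\phi_K,J_i\}$.
3. Let $\tilde J$ solve (1) for $Q_i$ and $\mathcal L_i$, and set $J_{i+1}=\max(J_i,\tilde J)$.

Each LP has $\binom{K+m}m$ variables. No table is stored, since $J_i(x)$ can be computed from $\phi_1(x),\dots,\phi_K(x)$ and the earlier LP solutions. Pointwise maxima of lower bounds, and LPs guided by earlier solutions, have been used for known models in [17, 18].

## 4 Error Bounds for the Robust Approximate LP

For a function $f$, write $\Psi(f)=|f|^m/V^{m-1}$ and $\|f\|_{m,c}=(c'\Psi(f))^{1/m}$. Set

$$\epsilon=\min_r\|J^*-\Phi r\|_{\infty,1/V},\qquad \bar\epsilon=\frac{2\epsilon}{1-\beta},\qquad \epsilon_n=\bar\epsilon+4G\left(\frac mn\right)^{1/m}.$$

**Theorem 4.1.** *For every $n\ge1$, we have $J_n\le TJ_n$ and $\|J^*-J_n\|_{m,c}\le(c'V)^{1/m}\epsilon_n$. Consequently,*

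$$\|J^*-J_n\|_{1,c}\le\frac{2c'V}{1-\beta}\min_r\|J^*-\Phi r\|_{\infty,1/V}+4G\,c'V\left(\frac mn\right)^{1/m}. \tag{2}$$

The proof rests on two lemmas. The first replaces one of nature's distributions by another. It is a weighted form of the change-of-measure inequality for Rényi divergence; see [2].

**Lemma 4.1.** *Let $p$ and $q$ occur in $\mathcal U(x,a)$. For any function $f\ge0$ and scalar $b\ge0$,*

$$\frac{(\alpha p'f+b)^m}{V(x)^{m-1}}\le\alpha q'\Psi(f)+\frac{b^m}{((1-\beta)V(x))^{m-1}} .$$

The second lemma produces a feasible direction for nature's current response, however wrong that response may be.

**Lemma 4.2.** *Suppose that $J\le TJ$, that $\bar J\le T\bar J+2\epsilon V$, and that $D=\bar J-J$ satisfies $0\le D\le4GV$. Let $Q$ be a response to $J$, and let*

$$W=\frac{\Psi(D)-\bar\epsilon^{\,m}V}{m(4G)^{m-1}} .$$

*Then $J+W\le T_Q(J+W)$.*

**Proof of Theorem 4.1.** The choice of $G$ gives $J_0\le TJ_0$ and $T(GV)\le GV$. Hence $|J^*|\le GV$ and $\epsilon\le G$.

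Because $V$ is in the span of $\Phi$, the space $\mathcal L_i$ contains $V$ and $J_i$. If $J_i\le TJ_i$, then $J_i$ is feasible in step 3. The objective is bounded by $c'J^*$, so a solution $\tilde J$ exists. It satisfies $\tilde J\le T\tilde J$, and monotonicity gives $J_{i+1}\le TJ_{i+1}$. By induction, $J_0\le J_1\le\dots\le J^*$.

Let $r^*$ attain $\epsilon$ and put $\bar J=\Phi r^*+\epsilon V$. Then $J^*\le\bar J\le J^*+2\epsilon V$, so $\bar J\le T\bar J+2\epsilon V$. The functions $D_i=\bar J-J_i$ are nonincreasing in $i$ and satisfy $0\le D_i\le4GV$.

Expanding the $m$th power shows that $\Psi(D_i)\in\mathcal L_i$. Lemma 4.2 thus supplies a feasible point of the $i$th LP, and

$$c'J_{i+1}-c'J_i\ \ge\ \frac{\|D_i\|_{m,c}^m-\bar\epsilon^{\,m}c'V}{m(4G)^{m-1}} .$$

Sum over $i<n$, and use $D_i\ge D_n$ and $c'(J_n-J_0)\le4Gc'V$. This gives

$$\|D_n\|_{m,c}^m\le c'V\left(\bar\epsilon^{\,m}+\frac{m(4G)^m}n\right)\le c'V\,\epsilon_n^m .$$

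Since $0\le J^*-J_n\le D_n$, the first bound follows. Hölder's inequality gives $\|f\|_{1,c}\le(c'V)^{1/m'}\|f\|_{m,c}$, which yields (2). □

The next result concerns the worst-case cost of policies.

**Theorem 4.2.** *(a) Let $u$ be greedy for $J_n$. For any model $Q$ and distribution $\nu$, let $\mu'=(1-\alpha)\nu'(I-\alpha Q_u)^{-1}$. Then*

$$\|J_u-J^*\|_{m,\nu}\le\frac1{1-\beta}\|J^*-J_n\|_{m,\mu}.$$

*(b) Let $\hat J(x)$ be the value $J_n(x)$ obtained when $c$ is concentrated at $x$, and let $u$ be greedy for $\hat J$. Then*

$$J_u\le J^*+\frac{\beta\epsilon_n}{1-\beta}V .$$

Part (a) extends [4, Theorem 3.1]. Since $Q$ is arbitrary, state frequencies under the nominal model control the worst-case loss and can guide the choice of $c$. Part (b) solves anew at the successors of the current state, as in [13], and requires no choice of weights.

## 5 On the Choice of Degree

We now exhibit Lyapunov functions in three settings.

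### 5.1 Probabilities Known within a Range

Suppose that each $(x,a)$ has a nominal distribution $\hat p$, and that every available $p$ satisfies $|p(y)-\hat p(y)|\le\delta\hat p(y)$, with $\delta\le\frac12$. Uncertainty in the costs is unrestricted. For any two available distributions,

$$\sum_y\frac{p(y)^2}{q(y)}=1+\sum_y\frac{(p(y)-q(y))^2}{q(y)}\le1+8\delta^2 .$$

By Jensen's inequality,

$$\sum_yq(y)\left(\frac{p(y)}{q(y)}\right)^{m'}=\sum_yp(y)\left(\frac{p(y)}{q(y)}\right)^{\frac1{m-1}}\le1+\frac{8\delta^2}{m-1}. \tag{3}$$

Hence $V=e$ has $\beta\le(1+\alpha)/2$ whenever $m\ge1+16\delta^2\tau$. In particular, products of two functions suffice for $\delta\le\frac14\sqrt{1-\alpha}$. Without products, the example of Section 3 fails already when $\delta$ is of order $1-\alpha$.

### 5.2 A Queueing Network

Consider $d$ queues with finite buffers, at most one arrival or service completion per step, and cost $|x|/d$, where $|x|$ is the number of jobs. Suppose that every event probability is known within a factor $1\pm\delta$. Choose the time step so that the nominal event probabilities sum to at most $\frac12$. The probability of no event is then also known within a factor $1\pm\delta$, and (3) applies.

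Let $V(x)=(|x|+4\tau)/d$. One step multiplies $V$ by at most $1+1/(4\tau)$. For $m\ge1+32\delta^2\tau$, we obtain

$$\beta\le\alpha\left(1+\frac1{4\tau}\right)^2\le\frac{1+\alpha}2,$$

and we may take $G=2\tau$. Weights $c(x)\propto\xi^{|x|}$ with $\xi<1$ give $c'V\le\xi/(1-\xi)+4\tau/d$. The degree and the coefficients in (2) are therefore bounded independently of the number of queues and the buffer sizes.

At traffic intensity $\rho$, the heavy-traffic time scale is $\tau=(1-\rho)^{-2}$. The degree then remains bounded when the uncertainty in the rates is proportional to the spare capacity $1-\rho$.

### 5.3 Arbitrary Uncertainty Sets

A compact set $U$ of distributions on a finite alphabet defines a channel: the sender picks $p\in U$, and the receiver observes a letter drawn from $p$. Its Shannon capacity, in nats, equals [8, 12]

$$\mathrm{Cap}(U)=\min_{\bar q}\max_{p\in U}\mathrm{KL}(p\,\|\,\bar q). \tag{4}$$

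The distributions in $U$ may have different supports, as they do for total-variation balls and turn-based games. Then $H_m$ is infinite, but a slight shrinkage of the sets removes the problem.

**Corollary 5.1.** *Let the costs and $J^*$ lie in $[0,1]$, and let $e$ be in the span of $\Phi$. Suppose that each $(x,a)$ has at most $B$ possible successors, and that its set of distributions has capacity at most $C$. For $\eta\in(0,1)$, put*

$$m=1+\left\lceil(1+400C\tau)\ln\frac{10B\tau^2}\eta\right\rceil,\qquad n=\left\lceil m(16\tau/\eta)^m\right\rceil .$$

*Applied with $V=e$ to suitably shrunken uncertainty sets, the algorithm yields*

$$\|J^*-J_n\|_{1,c}\le4\tau\min_r\|J^*-\Phi r\|_\infty+\eta .$$

The number of LPs and the number of their variables are thus exponential in $1+C\tau$, up to logarithmic factors in the exponent. We show next that this dependence cannot be avoided.

## 6 The Price of Robustness

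The *data* of a state $x$ consist of $\mathcal A_x$ and the sets $\mathcal U(x,a)$. An algorithm knows $\mathcal S$, $\alpha$ and $\Phi$, and learns data through a *search oracle*. In one call, it submits an arbitrary real score for every state and every possible value of its data. The oracle returns a state whose actual score is largest, together with its data. Ties are broken by a fixed order.

One call can inspect a chosen state or find the most violated Bellman inequality in the entire state space. It can also draw a state with probability proportional to a data-dependent weight, by maximizing the weight divided by an independent exponential variable.

Clarkson's algorithm [3] solves an LP with $L$ variables from an expected number of such draws that is polynomial in $L$ and $\ln|\mathcal S|$. The oracle therefore covers every sequence of LPs with known objectives in which each constraint depends on the data of one state.

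Fix a compact set $U$ of distributions on a finite alphabet. Call a problem *admissible* if it has the following properties.

- At each $(x,a)$, the set of distributions is a single point or the image of $U$ under a map from letters to states.
- The costs and $J^*$ lie in $[0,1]$.
- The basis satisfies $\min_r\|J^*-\Phi r\|_\infty\le\tau^{-2}$.

Without uncertainty, the approximate LP estimates $J^*(x_0)$ within $2/\tau$ in such a problem [4, Theorem 4.1], using polynomially many calls.

**Theorem 6.1.** *Fix $U$, $\eta\in(0,\frac12)$ and $R>0$. The following hold for all $\alpha$ sufficiently close to 1.*

*(a) If $R>\mathrm{Cap}(U)$, a deterministic algorithm estimates $J^*(x_0)$ within $\eta$, at any given state $x_0$ of any admissible problem, using at most $K(1/2\eta)^{R\tau}$ calls.*

*(b) If $R<\mathrm{Cap}(U)$, every randomized algorithm that does so with probability at least $2/3$ needs at least $(1/2\eta)^{R\tau}$ calls in the worst case. This holds even when $K$, $\ln|\mathcal S|$, and the numbers of actions and successors are bounded by a polynomial in $\tau$.*

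Accuracy $\eta$ requires looking about $\tau\ln(1/2\eta)$ steps ahead. The theorem says that, to first order in the exponent, the complexity is the number of messages that nature can reliably send in that time.

### 6.1 An Upper Bound

We eliminate candidate functions, in the manner of the halving algorithm [14]. The rate of elimination comes from a change of measure like the one in Arimoto's strong converse [1].

**Proof of Theorem 6.1(a).** Choose $R_1\in(\mathrm{Cap}(U),R)$, and let $\bar q$ attain (4). As $m\to\infty$, the Rényi divergence $(m-1)\ln\sum_y\bar q(y)(p(y)/\bar q(y))^{m'}$ decreases to $\mathrm{KL}(p\|\bar q)$. By Dini's theorem, convergence is uniform on $U$. We can thus fix $m$, independently of $\alpha$, such that

$$\sum_y\bar q(y)\left(\frac{p(y)}{\bar q(y)}\right)^{m'}\le\exp\left(\frac{R_1}{m-1}\right)\qquad\text{for all }p\in U. \tag{5}$$

By Jensen's inequality, (5) persists when letters are mapped to states.

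*Candidates.* The ball of radius $1+\tau^{-2}$ in the span of $\Phi$, with the maximum norm, has a $\tau^{-2}$-net of size at most $(5\tau^2)^K$. Subtract $4/\tau$ from each element and call the resulting set $\mathcal F$. Every $f\in\mathcal F$ satisfies $f\le e$.

Some element $f_0$ of the net is within $2\tau^{-2}$ of $J^*$, so $f_0\le Tf_0+4\tau^{-2}e$. Its translate $f^*\in\mathcal F$ satisfies

$$f^*\le Tf^*,\qquad f^*\ge J^*-(6/\tau)e .$$

*Refutation.* Say that $x$ *refutes* $f$ if $f(x)>(Tf)(x)$. This depends only on the data of $x$. Put $\Delta=2\eta-7/\tau$, and let $t$ be the least integer with $\alpha^t\le\Delta-1/\tau$. Then $t=(1+o(1))\tau\ln(1/2\eta)$.

Suppose that $f\in\mathcal F$ has $f(x_0)\ge J^*(x_0)+\Delta$. Run an optimal policy $u^*$ from $x_0$ in a model $Q$ that responds to $f$. At any state that does not refute $f$,

$$(f-J^*)(x)\le\alpha\big(Q_{u^*}(f-J^*)\big)(x).$$

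Let $E_f$ be the event that one of $x_0,\dots,x_{t-1}$ refutes $f$. Stop at the first refutation or at time $t$. Since $f-J^*\le e$, we get $\Delta\le\Pr(E_f)+\alpha^t$, and hence $\Pr(E_f)\ge1/\tau$.

Let $\overline{\Pr}$ be the law of the trajectory under $u^*$ when all uncertain transitions use $\bar q$. This law does not depend on $f$. By (5), the likelihood ratio of $t$ steps has $m'$th moment at most $\exp(R_1t/(m-1))$ under $\overline{\Pr}$. Hölder's inequality gives

$$\overline{\Pr}(E_f)\ge\tau^{-m}\exp(-R_1t).$$

Now average over $f$ and over the $t$ time steps. For any nonempty set of such candidates, some state refutes a fraction at least $\rho=\tau^{-m}\exp(-R_1t)/t$ of them.

*The algorithm.* For a threshold $\theta$, begin with $\mathcal G=\{f\in\mathcal F:f(x_0)\ge\theta\}$. Ask for the state that refutes the most members of $\mathcal G$. If it refutes a fraction below $\rho$, stop. Otherwise delete the refuted members and repeat while $\mathcal G$ is nonempty. This takes at most $2+\rho^{-1}\ln|\mathcal F|$ calls.

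If the test stops with $\mathcal G$ nonempty, the refutation bound implies $J^*(x_0)>\theta-\Delta$. If it ends with $\mathcal G$ empty, then $f^*$ was never a member, so $J^*(x_0)<\theta+6/\tau$.

Run the test for $\theta=1/\tau,2/\tau,\dots$ until $\mathcal G$ ends empty, which happens at the latest when $\theta>1$. For that threshold,

$$\theta-1/\tau-\Delta<J^*(x_0)<\theta+6/\tau .$$

The interval has length $2\eta$, and we output its midpoint. The total number of calls is at most $K\exp(R_1t)$ times a fixed polynomial in $\tau$. This is below $K(1/2\eta)^{R\tau}$ for large $\tau$. □

### 6.2 A Lower Bound

A *code* for $U$ with $M$ messages, length $\ell$ and error $\lambda$ assigns to each message a sequence of $\ell$ elements of $U$. A decoder recovers each message from the resulting letters with probability at least $1-\lambda$. We turn any code into a hard control problem.

**Proposition 6.1.** *Suppose that $U$ has such a code, with $M$ even. Let $k\ge1$, put $b_0=\alpha^{k(\ell+1)+1}(1-\lambda)^k$, and assume that $\alpha^{k+1}\ge1-b_0$. Then there is a family of admissible problems on which estimating $J^*(x_0)$ with error below $\alpha^kb_0/2$, with probability at least $2/3$, requires at least $M^k/24$ calls. These problems have at most $M$ actions per state and $K=O(M^2k^3\tau^4\ln M)$.*

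The problem hides a word $w$. The two players name competing words and a referee compares them, a pattern familiar from symmetric alternation [19]. The controller can name a word quickly, whereas nature has to send its word through the channel.

**Proof.** Identify the messages with $\mathbb Z_M$, and fix $w\in\mathbb Z_M^k$.

*Construction.* A *block* consists of $\ell+1$ transitions. The first draws a uniform shift in $\mathbb Z_M$, and the others draw letters from distributions that nature selects in $U$. The output of the block is the decoded message plus the shift.

Let $\pi$ be the largest probability with which nature, acting adaptively, can produce a prescribed output. Because of the shift, $\pi$ does not depend on that output. Also $\pi\ge1-\lambda$. Define $b$ by

$$b=\alpha^{k(\ell+1)+1}\big(b+(1-b)\pi^k\big). \tag{6}$$

Then $b_0\le b<1$.

There is a cost-free absorbing state, and there is a *pair state* $(v,z)$ for all $v,z\in\mathbb Z_M^k$. All other states are cost-free and belong to one of three kinds of routine.

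- *Transmit$(z)$* runs $k$ blocks, with outputs $v_1,\dots,v_k$, and ends at $(v,z)$. Its states record $z$, the completed outputs and the history of the current block. The controller has a single action.
- *Select$(v)$* lets the controller spell a word $z\ne v$ in $k$ steps, and ends at $(v,z)$.
- *Start* begins at $x_0$. It lets the controller spell a word $z$ with $z_1$ even in $k$ steps, and ends at $(z,z)$.

Each pair state has one action, whose effect is determined by a label.

- A *low* state costs nothing and moves to the beginning of Transmit$(z)$.
- A *high* state costs $b$. It moves to the beginning of Select$(v)$ with probability $(1-b)/\alpha^{k+1}\le1$, and is otherwise absorbed.

States $(z,z)$ are low. For $v\ne z$, the state $(v,z)$ is high if $v=w$ and low if $z=w$. The remaining labels are arbitrary.

*The cost-to-go function.* We claim that, whatever the remaining labels are,

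$$J^*(v,z)=b\,\mathbf 1\{w\ne z\}+(1-b)\mathbf 1\{w=v\ne z\}. \tag{7}$$

Take (7) as terminal values and solve each routine by backward induction. Suppose that $j\ge1$ steps remain, and write $s\preceq w$ if $s$ is a prefix of $w$.

In Transmit$(z)$, the value is

$$\alpha^j\,\mathbf 1\{w\ne z\}\big(b+(1-b)\sigma_w\big), \tag{8}$$

where $\sigma_w$ is the largest probability of ending with $v=w$. At the beginning of the routine, $\sigma_w=\pi^k$.

In Select$(v)$, after a prefix $s$ has been spelled, the value is $\alpha^j$ if $w=v$. It is $0$ if $w\ne v$ and $s\preceq w$, and it is $\alpha^jb$ otherwise.

In Start, the value after a nonempty prefix $s$ is $\alpha^jb\,\mathbf 1\{s\not\preceq w\}$. The value at $x_0$ is

$$\alpha^kb\,\mathbf 1\{w_1\text{ is odd}\}. \tag{9}$$

It remains to verify Bellman's equation at pair states. By (6), its right-hand side at a low state is $b\mathbf 1\{w\ne z\}$. This equals (7), since a low state never has $w=v\ne z$. At a high state the right-hand side is $b+(1-b)\mathbf 1\{w=v\}$. This equals (7), since a high state has $z\ne w$ and $z\ne v$. The claim follows, and $J^*\in[0,1]$.

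*Basis functions.* At every state we can write

$$J^*(x)=\sum_sa_x(s)\mathbf 1\{s\preceq w\},\qquad\sum_s|a_x(s)|\le M+2,$$

where $s$ ranges over words of length at most $k$, and the coefficients depend neither on $w$ nor on the labels. This is immediate except for (8).

In (8), if the completed outputs form the word $s$, then $\sigma_w$ is a combination of the $M$ indicators $\mathbf 1\{si\preceq w\}$, $i\in\mathbb Z_M$, with coefficients in $[0,1]$. The factor $\mathbf 1\{w\ne z\}$ contributes one further term, a multiple of $\mathbf 1\{z\preceq w\}$ with coefficient at most 1 in absolute value.

We compress this representation with nearly orthogonal vectors, as in [7]. Let $\gamma=\tau^{-2}/((M+2)(k+1))$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\xi_s$ in dimension $O(\gamma^{-2}k\ln M)$ whose pairwise inner products are at most $\gamma$ in absolute value.

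Let the row of $\Phi$ at $x$ be $\sum_sa_x(s)\xi_s$, and let $r=\sum_{s\preceq w}\xi_s$. Then $\|J^*-\Phi r\|_\infty\le(M+2)(k+1)\gamma=\tau^{-2}$. The problems are admissible, and they all share the same $\Phi$.

*Counting calls.* Draw $w$ uniformly. Independently, draw fair random labels for all pairs with $v\ne z$, and call these the *null labels*. The actual problem is obtained by overwriting the labels of the pairs that contain $w$, as prescribed above.

Run an algorithm with a budget of $N$ calls on the null labels. A call can be answered by listing the combinations of a state and its possible data in order of decreasing score, and scanning to the first combination that is true. Each label read for the first time ends the scan with probability $\frac12$. The expected number of random labels read during the run is therefore at most $2N$.

This run is independent of $w$, and each pair read contains $w$ with probability $2/M^k$. Hence it coincides with the run on the actual problem except with probability at most $4N/M^k$.

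It follows that the algorithm identifies the parity of $w_1$ with probability at most $\frac12+4N/M^k$. By (9), an estimate of the stated accuracy identifies that parity. Thus $N\ge M^k/24$. □

**Proof of Theorem 6.1(b).** Choose $R_1\in(R,\mathrm{Cap}(U))$ and $\kappa\in(R/R_1,1)$. We use the noisy-channel coding theorem in the following form [8, Chapter 5]. There is $E>0$ such that, for all large $\ell$, some code of length $\ell$ has $M=2\lceil\exp(R_1\ell)\rceil$ messages and error at most $\exp(-E\ell)$. Take

$$\ell=\left\lceil\frac2E\ln\tau\right\rceil,\qquad k=\left\lfloor\frac{\kappa\tau\ln(1/2\eta)}{\ell+1}\right\rfloor .$$

Then $M$ is polynomial in $\tau$, $\lambda\le\tau^{-2}$, $k=O(\tau/\ln\tau)$ and $\ln|\mathcal S|=O(\tau)$.

As $\alpha\to1$, we have $\alpha^k\to1$ and $b_0\to(2\eta)^\kappa>2\eta$. Proposition 6.1 therefore applies to accuracy $\eta$. Finally,

$$\ln M^k\ge(1-o(1))\,\kappa R_1\tau\ln(1/2\eta),$$

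and $\kappa R_1>R$. □

The proposition also applies to sets that shrink as the horizon grows.

**Corollary 6.1.** *Let $\tau\ge100$, $\delta\le\frac12$ and $k=\lfloor\delta^2\tau/(50\ln\tau)\rfloor\ge1$. For the ranges of Section 5.1, accuracy $\frac14$ requires at least $2^k/24$ calls, even with two actions per state and $K$ polynomial in $\tau$.*

For $\delta=O(\tau^{-1/2})$, Sections 4 and 5.1 solve the problem with polynomially many LPs, each in polynomially many variables. If $\delta\sqrt\tau/\ln\tau\to\infty$, no algorithm using polynomially many calls can solve it.

## 7 Closing Remarks and Open Issues

The guarantee of approximate linear programming extends to uncertain models, and it still requires only that the basis approximate $J^*$. The cost of the extension is governed by the capacity of the uncertainty set multiplied by the horizon.

Several matters are unresolved. The algorithm of Theorem 6.1(a) is economical in oracle calls but not in computation, and our linear programs match its exponent only up to logarithmic factors. It would be interesting to attain the exact rate by linear programming. We have not analyzed constraint sampling [5]. The obstacle is that Lemma 4.2 needs each iterate to be a lower bound at every state. Finally, we let nature choose anew at every step. Our policy bounds remain valid upper bounds on cost when the unknown parameters are fixed over time, but a controller that learns those parameters may do better.

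## A Proofs

**Proof of Lemma 4.1.** Sum over the support of $q$, which contains that of $p$. We have

$$\alpha p'f=\sum_y\big(\alpha q(y)\Psi(f)(y)\big)^{1/m}\left(\alpha q(y)\Big(\frac{p(y)}{q(y)}\Big)^{m'}V(y)\right)^{1/m'}$$

and

$$b=\left(\frac{b^m}{((1-\beta)V(x))^{m-1}}\right)^{1/m}\big((1-\beta)V(x)\big)^{1/m'} .$$

Add these identities and apply Hölder's inequality. The $m$th powers of the first factors sum to the right-hand side of the lemma. The $m'$th powers of the second factors sum to at most $\alpha(H_mV)(x)+(1-\beta)V(x)\le V(x)$. Since $m/m'=m-1$, raising to the $m$th power gives the result. □

**Proof of Lemma 4.2.** Fix $(x,a)$. Let $(g,q)$ be the pair selected by $Q$, and let $(\bar g,p)$ maximize $\bar g+\alpha p'\bar J$ over $\mathcal U(x,a)$. The slack $s=g+\alpha q'J-J(x)$ is nonnegative, because $J\le TJ=T_QJ$.

Put $\omega=\alpha p'D+2\epsilon V(x)$. Since $Q$ responds to $J$,

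$$\bar J(x)\le\bar g+\alpha p'J+\omega\le g+\alpha q'J+\omega .$$

Hence $D(x)\le s+\omega$.

Let $\kappa=1/(m(4G)^{m-1})$ and $\psi(t)=\kappa t^m/V(x)^{m-1}$. The function $\psi$ is increasing on $[0,\infty)$ and has slope at most 1 on $[0,4GV(x)]$. Considering the cases $D(x)\le\omega$ and $D(x)>\omega$ separately gives $\psi(D(x))\le s+\psi(\omega)$.

By Lemma 4.1 with $b=2\epsilon V(x)$,

$$\psi(\omega)\le\kappa\alpha q'\Psi(D)+\kappa(1-\beta)\bar\epsilon^{\,m}V(x).$$

Since $\alpha q'V\le\beta V(x)$, we conclude that

$$W(x)=\psi(D(x))-\kappa\bar\epsilon^{\,m}V(x)\le s+\kappa\alpha q'\Psi(D)-\kappa\bar\epsilon^{\,m}\beta V(x)\le s+\alpha q'W .$$

This is the constraint $(J+W)(x)\le g+\alpha q'(J+W)$. □

**Proof of Theorem 4.2.** (a) Let $D=J^*-J_n$ and $F=J_u-J_n$, so that $0\le J_u-J^*\le F$. Fix $x$, and let $p$ be the distribution selected at $(x,u(x))$ by a response to $J_u$. Since $T_uJ_n=TJ_n\le J^*$,

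$$F(x)=(T_uJ_u-T_uJ_n)(x)+(TJ_n-J_n)(x)\le\alpha p'F+D(x).$$

Lemma 4.1 gives $\Psi(F)\le\alpha Q_u\Psi(F)+(1-\beta)^{1-m}\Psi(D)$. The matrix $(I-\alpha Q_u)^{-1}$ is nonnegative and $\beta\ge\alpha$, so

$$\nu'\Psi(F)\le\frac{\mu'\Psi(D)}{(1-\alpha)(1-\beta)^{m-1}}\le\frac{\mu'\Psi(D)}{(1-\beta)^m}.$$

(b) By Theorem 4.1, $\hat J\le J^*\le\hat J+\epsilon_nV$. Let $t=\beta\epsilon_n/(1-\beta)$. Then

$$T_u(J^*+tV)\le T_u\hat J+\beta(\epsilon_n+t)V=T\hat J+tV\le J^*+tV .$$

Iterating $T_u$ gives $J_u\le J^*+tV$. □

**Proof of Corollary 5.1.** Put $\theta=\eta/(10\tau^2)$ and $\Lambda=B/\theta$. Fix $(x,a)$. For each possible successor, choose an available distribution that gives it the largest probability, and let $\bar p$ be the average of these distributions. Every available $p$ then satisfies $p\le B\bar p$.

Replace each pair $(g,p)$ by $(g,(1-\theta)p+\theta\bar p)$. This changes $TJ^*$ by at most $\theta$, and hence changes the fixed point by at most $\theta\tau$.

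Let $p$ and $q$ be two of the new distributions. Then $p\le\Lambda q$. Both lie in the convex hull of the old set, so both have divergence at most $C$ from the minimizer $\bar q$ in (4). The inequality $\sum_y(\sqrt{p(y)}-\sqrt{\bar q(y)})^2\le\mathrm{KL}(p\|\bar q)$ and the triangle inequality give

$$\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le4C .$$

Let $s=1/(m-1)\le1/\ln\Lambda$, and define

$$F(t)=t^{1+s}-1-(1+s)(t-1),\qquad F_0(t)=t\ln t-t+1 .$$

Both functions vanish at $t=1$, together with their first derivatives. On $(0,\Lambda]$, we have $F''(t)=s(1+s)t^s/t\le5.5\,sF_0''(t)$. Hence $F\le5.5\,sF_0$ on that interval.

For $t\le4$, we have $F_0(t)\le(t-1)^2\le9(\sqrt t-1)^2$. For $4<t\le\Lambda$, we have $F_0(t)\le t\ln\Lambda\le4(\sqrt t-1)^2\ln\Lambda$. Since $\ln\Lambda\ge1$, it follows that

$$\sum_yq(y)\Big(\frac{p(y)}{q(y)}\Big)^{m'}=1+\sum_yq(y)F\Big(\frac{p(y)}{q(y)}\Big)\le1+200\,sC\ln\Lambda\le1+\frac1{2\tau}.$$

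Thus $V=e$ has $\beta\le(1+\alpha)/2$ in the shrunken problem, and we may take $G=2\tau$. With $\epsilon=\min_r\|J^*-\Phi r\|_\infty$, Theorem 4.1 yields

$$\|J^*-J_n\|_{1,c}\le\theta\tau+4\tau(\epsilon+\theta\tau)+8\tau(m/n)^{1/m}\le4\tau\epsilon+\eta .$$

□

**Proof of Corollary 6.1.** Let $U$ consist of the coins whose probability of heads lies in $[\frac{1-\delta}2,\frac{1+\delta}2]$. Let $\ell$ be the least odd integer with $\ell\ge4\delta^{-2}\ln\tau$, so that $\ell+1\le5\delta^{-2}\ln\tau$.

Repeating one of the two extreme coins and decoding by majority gives a code with $M=2$. By Hoeffding's inequality, $\lambda\le\exp(-\ell\delta^2/2)\le\tau^{-2}$.

Since $k(\ell+1)\le\tau/10$ and $\tau\ge100$, Bernoulli's inequality gives $\alpha^{k+1}\ge0.89$ and $b_0\ge0.88$. Hence $\alpha^{k+1}\ge1-b_0$ and $\alpha^kb_0/2>\frac14$, and Proposition 6.1 applies. □
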